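# A Short Proof of the $O(n^2+n\mathcal D^2)$ Bound for Optimal Lightpath Establishment on a Tree

Claude

*Autonomous unpublished manuscript*

***Abstract*— Given a tree with $n$ nodes, maximum degree $\mathcal D$, and symmetric nonnegative demands between its nodes, the OLET problem asks for link-disjoint paths serving the largest total demand. Xue, Zhang, Tang, and Thulasiraman solved it in $O(n^2+n\mathcal D^2)$ time, with arithmetic at unit cost, by combining a dynamic program with a reoptimization theorem for weighted matching. We give a shorter, self-contained proof of the same bound. We place at each node as many ports as it has links. The problem becomes one of pairing the ports, and a parity argument removes a leaf with a single formula. The matchings required by this formula come from a version of Edmonds' method without augmenting paths, which we prove in full.**

***Index Terms*— Lightpaths, disjoint paths in trees, weighted matching, blossoms.**

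## I. Introduction

In a wavelength-division multiplexed optical network, two lightpaths on the same wavelength cannot share a link. Making the best use of one wavelength therefore means choosing link-disjoint paths that serve as much traffic as possible. On a tree, this is the **OLET** problem. Datta *et al.* [3] solved it in $O(n^4+n\mathcal D^3)$ time and used it in a heuristic for routing and wavelength assignment.

Xue *et al.* [12] lowered the bound to $O(n^2+n\mathcal D^2)$, and theirs is the only earlier proof of this bound that we know. They tabulate the gain of each rooted subtree after deleting each path from its root. Separate recurrences handle paths that end at a node and paths that pass through it, and a link-coloring pass recovers the solution. For the running time, they import a cubic matching algorithm [5], [9] and the reoptimization theorem of Cunningham and Marsh [2].

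In this paper, we prove the same theorem in three steps.

1. With $d(u)$ ports at each node $u$ of degree $d(u)$, a solution is a pairing of the ports.
2. A leaf holds an odd number of ports, so exactly one pair leaves it. The leaf can thus be replaced by one port at its neighbor.
3. The weights of the new port require, for an odd set $X$, a best pairing of $X-x$ for every $x\in X$. One blossom spanning $X$ supplies them all, and it can be built two points at a time.

The first two steps replace the whole dynamic program by formula (1). The third replaces both imported matching results. Some matching algorithm is unavoidable, because **OLET** on a star with zero demands at the center is the maximum weighted matching problem.

Several ideas come from earlier work. Garg *et al.* [8] process a tree from its leaves by matchings when demands are binary. Tarjan [10] removes pieces and adjusts weights to find independent sets, in particular in edge intersection graphs of paths in a tree. Using one vertex per incident link goes back to Tutte [11]. The blossoms, dual variables, and three operations in Section IV are due to Edmonds [4], and the bookkeeping adapts that of Gabow [5] and Lawler [9]. It is known that one spanning blossom gives optimal matchings for all single-vertex deletions; see [7] and [6, Sec. 10.1]. Reoptimization by a single search is also known; see [1]. Thus Theorem 4.1 is not a new result. Our contribution is the reduction to it, together with an arrangement of its proof that needs no stored matching, base vertices, or augmentation.

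Section II introduces ports. Section III gives the algorithm, Section IV supplies its matching subroutine, and Section V concludes.

## II. Definitions and Notations

Let $T$ be a tree with $n\ge2$ nodes. We write $d(u)$ for the degree of $u$ in $T$, $\mathcal D$ for the largest degree, and $\pi(u,v)$ for the path between $u$ and $v$. Additions, subtractions, comparisons, and halvings take unit time.

*Definition 2.1 (**OLET**):* Demands $w(u,v)=w(v,u)\ge0$ are given, with $w(u,u)=0$. The **gain** of $\pi(u,v)$ is $w(u,v)$. The task is to find link-disjoint paths of maximum total gain.

A **pairing** of a set is a partition of it into pairs, that is, a perfect matching of the complete graph on it. We abbreviate the pair $\{a,b\}$ to $ab$. The weight $w(M)$ of a pairing $M$ is the sum of the weights of its pairs.

*Definition 2.2:* A **port instance** consists of a tree, a set of **ports** placed at its nodes, and a real weight $w(a,b)$ for each pair of ports. A pair of ports at nodes $u$ and $v$ **uses** the links of $\pi(u,v)$. A pairing of all the ports is **feasible** if no link is used by two pairs, and **optimal** if it is feasible and has maximum weight among feasible pairings.

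The **initial instance** has $d(u)$ ports at each node $u$ of $T$. A pair of ports at $u$ and $v$ has weight $w(u,v)$.

*Lemma 2.1:* The initial instance has an optimal pairing, and the nontrivial paths used by any optimal pairing solve **OLET**.

PROOF. A feasible pairing gives link-disjoint paths whose total gain is its weight.

Conversely, take any link-disjoint nontrivial paths, and add each unused link as a path by itself. The gain does not decrease. At every node $u$ we now have
$$d(u)=\#\{\text{paths ending at }u\}+2\,\#\{\text{paths passing through }u\}.$$
Give each path end its own port, and pair the two ends of each path. An even number of ports remains at each node. Pairing these among themselves uses no link and adds weight zero. The result is a feasible pairing whose weight is the total gain. □

## III. A Leaf-Folding Algorithm for **OLET**

For a set $X$ of odd size and $x\in X$, let $M_x$ denote a maximum-weight pairing of $X-x$. Let **PAIR**$(X)$ be a subroutine that returns $M_x$ for every $x\in X$.

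The algorithm repeatedly *folds* a leaf into its neighbor. The new port stands for whichever port of the leaf is paired outside it, and its weights include the best pairing of the others. A small example appears in the Appendix.

---

**Algorithm 1 OLET-FOLD**$(T,w)$

**Step_1** Build the initial instance.

**Step_2** While the tree has more than one node, choose a leaf $u$. Let $v$ be its neighbor and $X$ its set of ports. Call **PAIR**$(X)$. Create a port $c$ at $v$, and for every other port $b\notin X$ set
$$w(c,b):=\max_{x\in X}\,\{w(x,b)+w(M_x)\}.\tag{1}$$
Record the pairings $M_x$ and a maximizer $x(b)$ for each $b$. Delete $u$ and $X$.

**Step_3** At the last node, choose a port $b$ and let $X$ consist of the other ports. Call **PAIR**$(X)$, and let $N$ be the heaviest of the pairings $M_x\cup\{xb\}$, $x\in X$.

**Step_4** Undo the folds in reverse order. To undo the fold that created $c$, replace the pair $cb\in N$ by the pairs of $M_x\cup\{xb\}$, where $x=x(b)$. Finally, output the nontrivial paths used by $N$.

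---

*Theorem 3.1:* Algorithm 1 calls **PAIR** once for each node $u$, on a set of size $2d(u)-1$, and it solves **OLET**.

PROOF. A node $u$ starts with $d(u)$ ports and receives one from each neighbor deleted before it. It therefore has $2d(u)-1$ ports when it is folded, or $2d(u)$ if it is the last node. This proves the first claim.

Consider one fold. Since $|X|$ is odd, every pairing of the old instance has a pair with exactly one port in $X$. Every such pair uses the link $(u,v)$, so a feasible pairing has only one. It thus has the form
$$M\cup\{xb\}\cup R,\tag{2}$$
where $x\in X$, $b\notin X$, $M$ pairs $X-x$, and $R$ pairs the ports outside $X\cup\{b\}$. Every pairing of the new instance has the form $\{cb\}\cup R$ for such $b$ and $R$.

The pairs of $M$ use no link, and those of $R$ do not use $(u,v)$. The pair $xb$ uses $(u,v)$ together with exactly the links used by $cb$. Hence, whatever $x$ and $M$ are, (2) is feasible if and only if $\{cb\}\cup R$ is. By (1), the largest weight of (2) over all $x$ and $M$ equals the weight of $\{cb\}\cup R$.

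It follows that a fold preserves the optimal weight, and undoing it preserves optimality. On a single node every pairing is feasible, so Step_3 finds an optimal one. Lemma 2.1 finishes the proof. □

*Theorem 3.2:* Apart from the calls to **PAIR**, Algorithm 1 takes $O(n^2)$ time.

PROOF. Fewer than $3n$ ports are ever created, so their weights fit in one table of size $O(n^2)$. Processing node $u$, including undoing its fold, takes $O(n\,d(u))$ time, and $\sum_u d(u)=2n-2$. Each of the fewer than $n$ output paths can be listed in $O(n)$ time. □

## IV. An $O(n^2+n\mathcal D^2)$ Time Implementation

It remains to carry out **PAIR**$(X)$ in $O(k^3)$ time, where $k=|X|$ is odd. The network plays no further role. We call the elements of $X$ *points* and all pairs of points *edges*.

*Definition 4.1:* A **blossom** is either a single point, or the union of an odd number $m\ge3$ of disjoint blossoms $B_1,\dots,B_m$, called its **parts**. In the second case it comes with a **ring** of $m$ edges, the $i$th joining a point of $B_i$ to a point of $B_{i+1}$ (indices modulo $m$). Every blossom has odd size.

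*Definition 4.2:* Let $Y\subseteq X$ be partitioned into blossoms, called the **top** blossoms. Let $\mathcal B$ be the family of nonsingleton blossoms occurring at any depth, including the top. A **structure** on $Y$ is such a partition with real numbers $y(a)$ for $a\in Y$ and $z(B)\ge0$ for $B\in\mathcal B$, such that the **slack**
$$s(a,b)=y(a)+y(b)+\sum_{B\in\mathcal B:\ a,b\in B}z(B)-w(a,b)$$
is nonnegative on all edges within $Y$ and zero on all ring edges. An edge of zero slack is **tight**.

The blossoms are stored as a forest whose leaves are the points. In particular, $|\mathcal B|<k$.

*Lemma 4.1:* Given a structure on $X$ with one top blossom, $M_x$ can be found in $O(k^2)$ time for any $x\in X$.

PROOF. We pair all points of a blossom except a prescribed point $x$ recursively. For a singleton there is nothing to do. Otherwise, number the parts around the ring so that $x\in B_1$, and take the ring edges between $B_2$ and $B_3$, between $B_4$ and $B_5$, and so on. Each part now has exactly one point that is either $x$ or already paired. Recurse on each part with that point prescribed. This takes $O(k)$ time per blossom.

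Applied to $X$, the procedure gives a pairing of $X-x$ by tight edges, with $(|B|-1)/2$ edges inside each $B\in\mathcal B$. No pairing has more edges inside $B$. Summing $s(a,b)\ge0$ over any pairing $M$ of $X-x$ therefore gives
$$w(M)\le\sum_{a\in X-x}y(a)+\sum_{B\in\mathcal B}z(B)\,\frac{|B|-1}{2},$$
and the constructed pairing attains equality. □

We now show how to add two points $p,q$ to a structure with one top blossom $Y$, ending again with one top blossom. During this process each top blossom, along with its points, is labeled *outer*, *inner*, or *idle*. We maintain a structure and the following invariant.

> **(I)** The outer and inner blossoms are the nodes of a nonempty tree $F$ of tight edges. Each edge of $F$ joins an outer blossom to an inner one, and each inner blossom has degree two in $F$. The idle blossoms are grouped into *couples*, each consisting of two blossoms joined by a tight edge.

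An edge is a **candidate** if it joins an outer point to an idle point, or joins outer points in different top blossoms.

---

**Algorithm 2 INSERT**$(Y,p,q)$

**Step_1** Add $p$ and then $q$ as singleton top blossoms, giving each the least $y$-value that keeps all slacks nonnegative. Some edge from $p$ to $Y$ is then tight; make $Y$ and $\{p\}$ an idle couple. Let $F$ consist of the outer blossom $\{q\}$.

**Step_2** If there is only one top blossom, stop. Otherwise:

- decrease $y$ by $\varepsilon$ on outer points, and increase $z$ by $2\varepsilon$ on nonsingleton outer top blossoms;
- increase $y$ by $\varepsilon$ on inner points, and decrease $z$ by $2\varepsilon$ on nonsingleton inner top blossoms.

Here $\varepsilon\ge0$ is the least value at which a candidate is tight or a nonsingleton inner top blossom has $z=0$.

**Step_3** Perform one applicable operation, and return to Step_2.

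- **Grow** (a tight candidate has an idle end). Attach the couple containing that end to $F$ by the candidate. The blossom containing that end becomes inner, and its partner becomes outer.
- **Shrink** (a tight candidate has two outer ends). The candidate closes a cycle in $F$. Contract the cycle to a new outer blossom, with this cycle as its ring and $z=0$.
- **Expand** (a nonsingleton inner top blossom $B$ has $z(B)=0$). Replace $B$ by its parts. The two edges of $F$ at $B$ end in parts $B_i$ and $B_j$. In $F$, replace $B$ by the even-length path from $B_i$ to $B_j$ along the ring (of length zero if $i=j$), labeled inner, outer, …, inner. Group the other parts into idle couples along the ring.

---

*Lemma 4.2:* Algorithm 2 ends after at most $2k$ rounds with a structure on $Y\cup\{p,q\}$ having one top blossom.

PROOF. Step_1 establishes (I). By (I), there is an outer blossom, and there are at least two if some blossom is inner. All pairs of points are edges, so a candidate exists whenever there are several top blossoms.

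Step_2 changes no slack within a top blossom, on an edge of $F$, or on the edge of a couple. The only slacks that decrease are those of the candidates, each by $\varepsilon$ or $2\varepsilon$. Hence $\varepsilon$ is well defined, and the step preserves the structure and (I).

No operation in Step_3 changes a slack, and Grow clearly preserves (I). In Shrink, the path in $F$ between two outer blossoms has even length, so the cycle is odd. Its inner blossoms have both their $F$-edges on it, so contracting it preserves (I). In Expand, the ring is odd, so the even-length path exists and leaves an even number of consecutive parts to be coupled. Each inner part on the path gets degree two in $F$.

An outer point stays outer. Each Grow or Shrink makes a further point outer, so together they occur at most $k$ times. Blossoms created by Shrink consist of outer points and are therefore never expanded in this call. Thus each Expand destroys one of the fewer than $k$ original members of $\mathcal B$. □

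*Lemma 4.3:* Algorithm 2 can be implemented in $O(k^2)$ time.

PROOF. Apart from finding a least-slack candidate of each of the two kinds, a round takes $O(k)$ time by traversing $F$ and the blossom forest.

To find these candidates, note that $y$ decreases equally on all outer points. The edges from a point $x$ to outer points outside its top blossom therefore keep their order by slack. Each such slack involves no $z$ and is evaluated in constant time.

For each outer top blossom $A$ and each $x\notin A$, store a least-slack edge $e(x,A)$ from $x$ to $A$. When $A$ appears as an outer top blossom, compute $e(x,A)$ by comparing the entries of any outer blossoms just merged into $A$ and the edges from $x$ to the newly outer points of $A$. Each point becomes outer once. At most $k$ outer top blossoms appear, since each contains a newly outer point, and each is merged at most once. The total cost is $O(k)$ for each $x$.

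Also store one edge $e(x)$ per point, initially undefined. When $A$ appears, make $e(x)$ undefined for $x\in A$. For $x\notin A$, replace $e(x)$ by $e(x,A)$ if $e(x)$ is undefined or has larger slack. Blossoms appearing together are treated one after another. These updates cost $O(k^2)$ in total, and a defined $e(x)$ always leads to an outer point outside the top blossom of $x$.

Every candidate joins an outer top blossom $A$ to a point $x$ that is idle or lies in an outer top blossom that appeared before $A$. In either case, $e(x)$ has not been reset since $A$ appeared. So $e(x)$ is a candidate of the same kind with no larger slack. It suffices to scan the edges $e(x)$ of the idle and outer points, in $O(k)$ time per round. □

*Theorem 4.1:* For any real weights on the pairs of a set $X$ of odd size $k$, **PAIR**$(X)$ can be carried out in $O(k^3)$ time.

PROOF. Start with a single point with $y=0$, and insert the others two at a time by Algorithm 2. By Lemmas 4.2 and 4.3, this gives a structure on $X$ with one top blossom in $O(k^3)$ time. Apply Lemma 4.1 to each $x\in X$. □

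*Corollary 4.1 (the theorem of Xue et al. [12]):* An optimal set of link-disjoint paths for **OLET** can be computed in $O(n^2+n\mathcal D^2)$ time.

PROOF. By Theorems 3.1, 3.2, and 4.1, Algorithm 1 solves **OLET** in $O(n^2+\sum_u d(u)^3)$ time. Moreover, $\sum_u d(u)^3\le\mathcal D^2\sum_u d(u)<2n\mathcal D^2$. □

## V. Conclusions

We have proved the $O(n^2+n\mathcal D^2)$ bound for **OLET**, including the construction of the paths, without relying on any cited result. Ports remove the distinction between paths that end at a node and paths that pass through it. They also make every local problem a complete graph of odd order. In such a graph, Edmonds' operations can always continue until one blossom remains, and that blossom gives every matching needed to fold a leaf.

## Appendix

We illustrate Algorithm 1 on a fragment of the example in [12]. The tree is a star with center $v_3$ and leaves $v_1,v_6,v_7$, and the demands are as follows.

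| Pair | $v_3v_1$ | $v_3v_6$ | $v_3v_7$ | $v_1v_6$ | $v_1v_7$ | $v_6v_7$ |
|---|---|---|---|---|---|---|
| Demand | 1 | 6 | 13 | 8 | 1 | 10 |

Folding $v_6$ and $v_7$ amounts to moving their single ports to $v_3$, which then holds five ports. The weight $w(M_x)$ is $19$ if $x$ is an original port of $v_3$, $13$ if $x$ came from $v_6$, and $6$ if $x$ came from $v_7$.

Now fold $v_3$ into $v_1$, whose port is $b$. Formula (1) gives
$$w(c,b)=\max\{1+19,\ 8+13,\ 1+6\}=21.$$
Only $c$ and $b$ remain. Pairing them and undoing the folds yields $\pi(v_1,v_6)$ and $\pi(v_3,v_7)$, with total gain $21$.
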